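# A Short Proof of Global Convergence for Affine-invariant Cubic Newton with Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton boosting replaces the Newton direction by a weak learner, and needs damping to converge from an arbitrary starting point. Zozoulenko, Falkowski, Cass and Gonon recently proved a global $\mathcal O(1/k^2)$ rate for one such scheme, weak Affine-Invariant Cubic Newton (weak-AICN), in terms of the average squared cosine angle of the learners. Their proof solves the restricted and unrestricted cubic subproblems and compares the optimal values. We prove the same theorem, with the same constants, without solving either subproblem. The only fact needed about weak learners comes from evaluating the cubic model at one trial step, whose length is scaled by the cosine angle. The complete argument takes less than a page. As a supplement, we show that the theorem's bounded radius assumption always holds, and obtain a global linear rate for every semi-strongly self-concordant loss with a minimizer.

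## 1 Introduction

Second-order boosting minimizes a convex loss by steps from a restricted family, such as decision trees of bounded depth. The quality of a step can be measured by its cosine angle $\Theta_k$ with the Newton direction in the Hessian inner product [2]. The main theorem of Zozoulenko et al. [1, Theorem 3.10] controls weak-AICN through the running average of $\Theta_k^2$. The optimality gap decays exponentially until it reaches a threshold, and at rate $\mathcal O(1/k^2)$ afterwards.

Most of the proof in [1] goes into showing that weak learners capture a $\Theta_k^2$ fraction of the best decrease of the cubic model. This takes four steps:

1. The quadratic model is minimized along rays [1, Lemma A.1].
2. Its restricted minimizers are characterized by a duality [1, Proposition 2.5].
3. The restricted cubic model is minimized in closed form [1, Theorem 3.2].
4. Its optimal value is computed and compared with the unrestricted one by a monotonicity argument [1, Proposition 3.3].

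A contracting-point inequality and two recurrence lemmas then give the rates.

In this paper we bypass all four steps. To compete with an unrestricted step of length $s$, move a distance $\Theta_k s$ along the weak learner. The linear term of the model then carries one factor $\Theta_k$ from the angle and another from the length. The quadratic term carries $\Theta_k^2$, and the cubic term at most $\Theta_k^2$. So $\Theta_k^2$ factors out term by term, and the algorithm does at least as well as this trial step.

**Contributions:**

- **A Direct Proof:** We prove all of [1, Theorem 3.10], including both regimes and the length of the first, from the definitions (Theorem 3.2 and Appendix A). The proof uses no optimality condition and no stepsize formula. A single Riemann sum gives all three bounds.
- **Global Linear Convergence:** The same trial step gives a linear rate with no assumption of bounded radius or Hessian dominance (Theorem 3.3). The proof of Theorem 3.2 does not depend on this supplement.

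### 1.1 Related Work

**Boosting and greedy methods:** The restricted Newton framework is from [2], and weak-AICN and Theorem 3.2 are from [1], which contains the only earlier proof that we know. Scaling a step by the quality of its direction is familiar in first-order boosting and matching pursuit [3, 4], where the upper model is quadratic. We use that scaling in the cubic model, where it is no longer optimal but is still sufficient.

**Cubic and damped Newton methods:** Comparison with a point on the segment to the minimizer goes back to Nesterov and Polyak [5]. We keep this idea, and choose the point as in [1]. Exact AICN, semi-strong self-concordance and the Taylor bound (3) are due to Hanzely et al. [6]. The closest precedent for our trial step is Hanzely's analysis of sketched AICN [7]. It bounds the third moment of a randomly projected step through the second, and requires the expected projection to be a multiple of the identity. Our argument is deterministic and needs only one angle.

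**Linear rates:** Global linear convergence of Newton-type methods is known under Hessian stability [8] and relative convexity [7]. The curvature estimates in Appendix B are versions of classical self-concordance inequalities [9, Section 5.1], which we reprove.

## 2 Setup and Optimization with Weak Learners

We use the setting of [1]. The loss $L:\mathcal H\to\mathbb R$ is a convex, twice differentiable function on a real Hilbert space, with a minimizer $F^*$. Its Hessians $H_F=\nabla^2L(F)$ are positive definite, and boundedly invertible at the iterates $F_k$. Write
$$
g_k=\nabla L(F_k),\qquad H_k=H_{F_k},\qquad \Delta_k=L(F_k)-L(F^*),\qquad \langle u,v\rangle_{H_F}=\langle u,H_Fv\rangle ,
$$
and let $\|\cdot\|_{H_F}$ be the associated norm. The exact Newton direction is $f^{\mathrm N}_{k+1}=-H_k^{-1}g_k$, and its length is $\lambda_k=\|f^{\mathrm N}_{k+1}\|_{H_k}$.

### 2.1 Weak Learners and the Cosine Angle

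**Assumption 2.1 (Scalable family).** The family $\mathcal F\subseteq\mathcal H$ of weak learners contains every real multiple of each of its elements.

The weak Newton direction $f^{\mathrm{wN}}_{k+1}$ is a minimizer over $\mathcal F$ of $Q_k(f)=\langle g_k,f\rangle+\frac12\|f\|_{H_k}^2$. As in [1], the minimizers that define the method are assumed to exist.

**Definition 2.2 (Cosine angle).** Set
$$
u_k=\frac{f^{\mathrm{wN}}_{k+1}}{\|f^{\mathrm{wN}}_{k+1}\|_{H_k}},\qquad
\Theta_k=\frac{\langle f^{\mathrm N}_{k+1},u_k\rangle_{H_k}}{\lambda_k}.
$$
If either direction vanishes, set $u_k=0$ and $\Theta_k=0$.

Thus $u_k\in\mathcal F$ and $\|u_k\|_{H_k}\le1$. Since $-\langle g_k,v\rangle=\langle f^{\mathrm N}_{k+1},v\rangle_{H_k}$, the definition and the Cauchy–Schwarz inequality give
$$
-\langle g_k,u_k\rangle=\Theta_k\lambda_k,\qquad |\Theta_k|\le1,\qquad -\langle g_k,v\rangle\le\lambda_k\|v\|_{H_k}\quad\text{for all }v\in\mathcal H. \tag{1}
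$$

### 2.2 Weak-AICN and Semi-strong Self-concordance

**Definition 2.3 (Weak-AICN [1]).** Given $F_0\in\mathcal H$, a learning rate $\eta>0$ and a constant $C>0$ (called $C_{\mathrm{est}}$ in [1]), the iterates are
$$
F_{k+1}=F_k+\eta p_k,\qquad p_k\in\operatorname*{argmin}_{f\in\mathcal F}M_k(f),\qquad M_k(f)=Q_k(f)+\frac C6\|f\|_{H_k}^3 .
$$

**Definition 2.4 (Semi-strong self-concordance [6]).** The loss is *semi-strongly self-concordant (SSC)* with constant $C_{\mathrm{ssc}}$ if, for all $F,f,v\in\mathcal H$,
$$
\bigl|\langle v,(H_{F+f}-H_F)v\rangle\bigr|\le C_{\mathrm{ssc}}\|f\|_{H_F}\|v\|_{H_F}^2 . \tag{2}
$$

This is the condition $\|H_F^{-1/2}(H_{F+f}-H_F)H_F^{-1/2}\|_{\mathrm{op}}\le C_{\mathrm{ssc}}\|f\|_{H_F}$ of [1, 6], written with quadratic forms.

## 3 Convergence of AICN with Weak Learners

From now on, $L$ is SSC and $F_k$ are weak-AICN iterates with $C\ge C_{\mathrm{ssc}}$ and $\eta\in(0,1]$. For $j<k$, define the path averages
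$$
\overline{\Theta^2_{j,k}}=\frac1{k-j}\sum_{i=j}^{k-1}\Theta_i^2,\qquad \overline{\Theta^2_k}=\overline{\Theta^2_{0,k}} .
$$
An upper bound with a zero average in its denominator is read as $+\infty$.

### 3.1 Trial Steps and Global Convergence

The weak learners enter the analysis only through the next lemma, which records the value of the model at $\Theta_ks\,u_k$.

**Lemma 3.1 (Trial step).** *For every $k$ and every $s\ge0$,*
$$
\Delta_k-\Delta_{k+1}\ \ge\ \eta\Theta_k^2\Bigl(\lambda_ks-\frac{s^2}2-\frac{Cs^3}6\Bigr).
$$
*In particular, $s=0$ shows that $\Delta_k$ is non-increasing.*

No step of length $s$ can lower the loss by more than $\lambda_ks-s^2/2+Cs^3/6$, which is the same bracket with one sign changed. Applying this to a step towards $F^*$ gives the main theorem. Both results are proved in Appendix A.

**Theorem 3.2 (Global convergence; [1, Theorem 3.10]).** *Suppose that $\|F_k-F^*\|_{H_k}\le D$ for all $k$. Let $k_0\ge 0$ be the first index with $\Delta_{k_0}\le CD^3$, or $k_0=\infty$ if there is none.*

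1. *Linear regime: for $1\le k<k_0$,*
$$
\Delta_k\le\Delta_0\exp\Bigl(-\frac23\eta k\,\overline{\Theta_k^2}\Bigr).
$$
2. *Length of the linear regime: if $1<k_0<\infty$, then*
$$
k_0<\frac{3}{2\eta\,\overline{\Theta^2_{k_0-1}}}\ln\Bigl(\frac{\Delta_0}{CD^3}\Bigr)+1 .
$$
3. *$\mathcal O(1/k^2)$ regime: for $k>k_0$,*
$$
\Delta_k\le\frac{9\,CD^3}{\eta^2\bigl(\overline{\Theta^2_{k_0,k}}\bigr)^2(k-k_0)^2}.
$$

### 3.2 Global Linear Convergence for SSC Losses

In [1], the radius $D$ is assumed finite, and linear convergence beyond $k_0$ is proved either locally or under Hessian dominance. A different choice of $s$ in Lemma 3.1 gives a linear rate without these hypotheses. The proof is in Appendix B.

**Theorem 3.3 (Global linear rate).** *Let $r_k=\|F_k-F^*\|_{H_k}$. For every $k\ge0$,*
$$
r_k\le\sqrt{2\Delta_k}+\frac43C\Delta_k,\qquad
\Delta_{k+1}\le\Bigl(1-\frac{\eta\Theta_k^2}{1+\frac23Cr_k}\Bigr)\Delta_k .
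$$
*Hence Theorem 3.2 always applies with $D=\sqrt{2\Delta_0}+\frac43C\Delta_0$. Moreover, for every $k\ge1$,*
$$
\Delta_k\le\Delta_0\exp\Bigl(2C\sqrt{\Delta_0}+C^2\Delta_0-\eta k\,\overline{\Theta_k^2}\Bigr).
$$

The term $C^2\Delta_0$ corresponds to the length of the damped phase in the classical self-concordant analysis of Newton's method [9].

## 4 Application to Newton Boosting

Our proofs use only that $p_k$ minimizes $M_k$ on the line $\mathbb Ru_k$. They never use the optimality of $f^{\mathrm{wN}}_{k+1}$. Both theorems therefore hold for a cubic step along any fitted learner $d_k$, with $u_k$ and $\Theta_k$ defined from $d_k$.

This covers the explicit implementation in [1]. Suppose that $d_k\neq0$ minimizes $Q_k$ on its own line, so that $-\langle g_k,d_k\rangle=\delta_k^2$ with $\delta_k=\|d_k\|_{H_k}$. Then
$$
M_k(\alpha d_k)=\delta_k^2\Bigl(-\alpha+\frac{\alpha^2}2+\frac{C\delta_k|\alpha|^3}6\Bigr)
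$$
is convex in $\alpha$ and stationary at $\alpha_k=2/(1+\sqrt{1+2C\delta_k})$. So the theorems apply to $F_{k+1}=F_k+\eta\alpha_kd_k$. The choice $d_k=f^{\mathrm{wN}}_{k+1}$ is [1, Algorithm 1]. A greedily grown tree with Newton leaf values is also admissible.

## Limitations

Like the bounds in [1], ours give convergence to the optimum only when $\sum_k\Theta_k^2=\infty$, and we prove no lower bounds on the angles. The prefactor in Theorem 3.3 is large when $C^2\Delta_0$ is large, so Theorem 3.2 can be sharper in early iterations. We do not revisit the local contraction of gradient norms in [1].

## Conclusion

The global rate of weak-AICN can be proved without computing the step that the method takes. Shortening a trial step by the cosine angle produces the factor $\Theta_k^2$ directly, and Taylor's formula and convexity do the rest. The same inequality gives a global linear rate under semi-strong self-concordance.

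## A Proofs for Global Convergence

### A.1 Proof of the Trial Step Lemma

*Proof of Lemma 3.1.* Taylor's formula and (2) give, for every $f\in\mathcal H$,
$$
\bigl|L(F_k+f)-L(F_k)-Q_k(f)\bigr|
=\Bigl|\int_0^1(1-t)\langle f,(H_{F_k+tf}-H_k)f\rangle\,dt\Bigr|
\le\frac C6\|f\|_{H_k}^3 . \tag{3}
$$
Therefore
$$
\Delta_{k+1}-\Delta_k\ \le\ M_k(\eta p_k)\ \le\ \eta M_k(p_k)\ \le\ \eta M_k(\Theta_ks\,u_k)\ \le\ \eta\Theta_k^2\Bigl(-\lambda_ks+\frac{s^2}2+\frac{Cs^3}6\Bigr).
$$
The first inequality is (3). The second uses $\eta^3\le\eta^2\le\eta$. The third holds because $\Theta_ks\,u_k\in\mathcal F$. The last uses (1), $\|u_k\|_{H_k}\le1$ and $|\Theta_k|^3\le\Theta_k^2$. $\square$

### A.2 Proof of the Global Rate

*Proof of Theorem 3.2.* Put $B=CD^3$. We may assume $B>0$, since otherwise every iterate equals $F^*$. Fix $k$ and set
$$
\beta=\min\bigl\{1,\sqrt{\Delta_k/B}\bigr\},\qquad v=\beta(F^*-F_k),\qquad s=\|v\|_{H_k},
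$$
so that $Cs^3\le B\beta^3\le\beta\Delta_k$. By convexity, followed by (3) and (1),
$$
\beta\Delta_k\ \le\ L(F_k)-L(F_k+v)\ \le\ \lambda_ks-\frac{s^2}2+\frac{Cs^3}6 .
$$
The bracket in Lemma 3.1 is thus at least $\beta\Delta_k-Cs^3/3\ge\frac23\beta\Delta_k$. That is,
$$
\Delta_k-\Delta_{k+1}\ge\frac23\eta\Theta_k^2\,w(\Delta_k),\qquad w(t)=\min\bigl\{t,\ t^{3/2}/\sqrt B\bigr\}.
$$
The gaps are non-increasing and $1/w$ is decreasing. So whenever $j<k$ and $\Delta_k>0$,
$$
\frac23\eta(k-j)\,\overline{\Theta^2_{j,k}}\ \le\ \sum_{i=j}^{k-1}\frac{\Delta_i-\Delta_{i+1}}{w(\Delta_i)}\ \le\ \int_{\Delta_k}^{\Delta_j}\frac{dt}{w(t)} . \tag{4}
$$

For $1\le k<k_0$, take $j=0$. Since $\Delta_k>B$, the integral equals $\ln(\Delta_0/\Delta_k)$, which proves part 1. This value is strictly less than $\ln(\Delta_0/B)$, so $k=k_0-1$ gives part 2.

For $k>k_0$, part 3 is trivial if $\Delta_k=0$. Otherwise take $j=k_0$. Since $\Delta_{k_0}\le B$, the integral is at most $\int_{\Delta_k}^\infty\sqrt B\,t^{-3/2}\,dt=2\sqrt{B/\Delta_k}$. Squaring (4) and rearranging proves part 3. $\square$

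## B Proof of the Global Linear Rate

*Proof of Theorem 3.3.* Fix $k$, and write $v=F^*-F_k$, $r=r_k$ and $x=Cr/3$. Let $h(t)=\langle v,H_{F_k+tv}v\rangle$ be the second derivative of $t\mapsto L(F_k+tv)$ on $[0,1]$.

**1. Curvature along the segment:** Apply (2) at the base point $F_k+tv$ with displacement $-tv$. This gives $r^2\le h(t)\bigl(1+Ct\sqrt{h(t)}\bigr)$. If $h(t)\le r^2$, it follows that
$$
h(t)\ge\frac{r^2}{1+Crt},
$$
and otherwise this bound is trivial. The probability densities $2t$ and $2(1-t)$ on $[0,1]$ have means $2/3$ and $1/3$. Integration by parts, $\nabla L(F^*)=0$ and Jensen's inequality therefore give
$$
\Delta_k=\int_0^1t\,h(t)\,dt\ \ge\ \frac{r^2}{2(1+2x)}, \tag{5}
$$
$$
-\langle g_k,v\rangle-\Delta_k=\int_0^1(1-t)h(t)\,dt\ \ge\ \frac{r^2}{2(1+x)} . \tag{6}
$$

**2. The radius:** Inequality (5) reads $r^2\le2\Delta_k+\frac43C\Delta_kr$, and hence $r\le\sqrt{2\Delta_k}+\frac43C\Delta_k$. The stated value of $D$ is valid because $\Delta_k\le\Delta_0$.

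**3. Contraction:** Take $s=\beta r$, now with $\beta=1/(1+2x)$. By (1) and (6),
$$
\lambda_ks-\frac{s^2}2-\frac{Cs^3}6\ \ge\ \beta\Delta_k+\frac{\beta r^2}2\Bigl(\frac1{1+x}-\frac{1+3x}{(1+2x)^2}\Bigr)\ \ge\ \beta\Delta_k,
$$
since $(1+x)(1+3x)\le(1+2x)^2$. Lemma 3.1 gives the one-step bound.

**4. Summation:** We may assume $\Delta_k>0$. Step 2 shows that $\frac23Cr_i\le C\sqrt{\Delta_i}+C^2\Delta_i$ for every $i$. For $i<k$, Step 3 then yields
$$
\eta\Theta_i^2\le(\Delta_i-\Delta_{i+1})\Bigl(\frac1{\Delta_i}+\frac C{\sqrt{\Delta_i}}+C^2\Bigr).
$$
Summing as in (4),
$$
\eta k\,\overline{\Theta_k^2}\ \le\ \int_{\Delta_k}^{\Delta_0}\Bigl(\frac1t+\frac C{\sqrt t}+C^2\Bigr)dt\ \le\ \ln\frac{\Delta_0}{\Delta_k}+2C\sqrt{\Delta_0}+C^2\Delta_0 ,
$$
which is the last claim. $\square$
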